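# The cost of a fresh sample at every exercise date in pricing American options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler's smoothing spline algorithm for American options in discrete time draws a new sample of size $n$ for each of the $T$ exercise dates and uses one transition of each simulated path. We study what this sampling scheme costs any procedure that sees the underlying Markov process only through the samples. Payoffs are bounded, continuation values are Hölder smooth of order $s$ on a cube in $\mathbb R^d$ with $d\ge2$, and $2\le T\le n$. The following statements hold up to logarithmic factors. If $2s\ge d$, then $n$ transitions per date and $n$ whole paths give the same minimax squared error $(T/n)^{2s/(2s+d)}$ for the price. If $2s<d$, then the threshold for consistent pricing is $T^{d/(2s)}$ transitions per date, although $n\gg T$ whole paths still suffice. For $s\le1$ the minimax squared error from transitions is $\min\{1,(T/n)^{2s/(2s+d)}+Tn^{-2s/d}\}$.

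*AMS classification:* Primary 91G60, 60G40, 62C20; secondary 62G08, 65C05.

*Key words and phrases:* American options, error propagation, minimax lower bound, nonparametric regression, optimal stopping, regression based Monte Carlo methods.

## 1 Introduction

An option that can be exercised at any moment is usually priced by restricting exercise to a fine grid of dates. The number of dates is then large, and its influence on the error matters as much as that of the sample size.

Let $X_0=0,X_1,\dots,X_T$ be a Markov process in $[0,1)^d$, let $\mu_t$ be the law of $X_t$, and let $f_t:[0,1)^d\to[0,1]$ be measurable discounted payoffs. The price of the option is
$$V_0=\sup_\tau\mathbf E f_\tau(X_\tau),$$
where $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. The continuation values are given by
$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\},\tag{1}$$
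and $V_0=v_0(0)$.

Kohler (2006) solves (1) backwards by smoothing spline regression. For continuation values in a Sobolev ball of order $k>d/2$ he obtains squared $L_2$ errors of order $(\log n/n)^{2k/(2k+d)}$ in probability, and he notes that the exponent is that of Stone (1982). His result is for fixed $T$. The proof carries the error from one date to the next through an inequality with a factor 64, so it gives no useful bound when $T$ grows.

The algorithm takes its data in a particular way. At date $t$ it uses $n$ new copies of the pair $(X_t,X_{t+1})$, so it never sees three consecutive states of one path. This keeps the regressions independent. It also looks harmless, because the laws of these pairs determine a Markov process. We ask how much can be achieved with such data by any method.

The answer changes at smoothness $d/2$. This is the threshold that Kohler needs for a different reason, namely to make point evaluation continuous.

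* Above the threshold, a backward recursion on Kohler's data attains the squared error $(T/n)^{2s/(2s+d)}$, with no logarithm and no assumption on the marginals. This covers his Sobolev assumption. Up to $\log^2n$, no method does better, even with $n$ whole paths.
* Below the threshold, for $d\ge2$, no method is uniformly consistent with at most $(T/\log T)^{d/(2s)}$ transitions per date. The exponent is sharp, whereas $n\gg T$ whole paths suffice.

For example, with Lipschitz continuation values in dimension ten, fresh samples raise the sufficient sample size from about $T$ to a necessary size of about $T^5$.

The lower bound comes from a random walk that records the direction of its last step in fine details of its state. The record passes through about $\log n$ scrambling dates and then slightly biases the next step. Independent transitions are unlikely to show the sign of this bias, yet the bias changes the diffusivity of the walk, and hence the price.

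Section 2 contains the definitions and results, and Section 3 the proofs.

## 2 Main results

### 2.1 Sampling schemes and smoothness classes

Fix $s,C>0$ and put $p=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s(C)$ consists of the functions on the cube whose partial derivatives of order at most $p$ are bounded by $C$, and whose derivatives of order $p$ are Hölder continuous with exponent $s-p$ and constant $C$.

For an integer $s>d/2$, the Sobolev ball $\mathcal W^s(C)$ consists of the continuous functions $g$ with $|g|\le1$ and $\sum_{|\alpha|=s}\int|\partial^\alpha g|^2\le C$. Up to scaling this is Kohler's assumption. It contains a Hölder ball of order $s$.

A *model* consists of a Markov process and payoffs as in Section 1. It is of class $\mathcal F$ if each $q_t$ agrees $\mu_t$-almost everywhere with a member of $\mathcal F$. We identify $q_t$ with that member. The payoffs are known, and the process is observed in one of two ways:

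* **Transitions:** for each $t<T$, $n$ independent copies $(X^{(t)}_{i,t},X^{(t)}_{i,t+1})$ of $(X_t,X_{t+1})$, independently for different $t$.
* **Paths:** $n$ independent copies of $(X_0,\dots,X_T)$.

Both data sets contain $nT$ transitions. We write $\mathcal R^{\rm tr}_{n,T}$ and $\mathcal R^{\rm path}_{n,T}$ for the corresponding minimax risks
$$\inf_{\hat V}\ \sup_{\text{models of class }\mathcal H^s(C)}\mathbf E|\hat V-V_0|^2 .$$
An estimate of $q_0$ gives the price estimate $\max\{f_0(0),\hat q_0(0)\}$, whose error is at most $\|\hat q_0-q_0\|_{L_2(\mu_0)}$. So lower bounds for the price also apply to continuation values, and upper bounds for continuation values also apply to the price.

Throughout, $c,c_0,c_1,\dots$ and $n_0$ are positive constants depending only on $s,d,C$. The value of $c$ may change from line to line. We set
$$a_{n,T}=\Big(\frac Tn\Big)^{\frac{2s}{2s+d}},\qquad
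b_{n,T}=\begin{cases}a_{n,T}&\text{if }2s>d,\\ a_{n,T}\log n&\text{if }2s=d,\\ \big(T^{d/(2s)}/n\big)^{\frac{2s}{2s+d}}&\text{if }2s<d.\end{cases}$$

### 2.2 A piecewise polynomial estimate of the continuation values

We keep Kohler's data and recursion and change the regression estimate. Let $l=\binom{d+p}{d}$. For $j\ge0$, let $p_j(x)$ be the vector of the $D_j=l2^{jd}$ numbers
$$l^{-1/2}\,I_Q(x)\,\big(2^j(x-x_Q)\big)^\alpha .$$
Here $|\alpha|\le p$, and $Q$ runs over the half-open dyadic cubes of side $2^{-j}$, with lower corner $x_Q$. The Euclidean norm satisfies $|p_j(x)|\le1$. Given weights $\gamma_0,\dots,\gamma_J>0$, put
$$\phi(x)=\big(\sqrt{\gamma_j}\,p_j(x)\big)_{j=0}^J .$$
From data $(X_i,Z_i)$, $i=1,\dots,n$, we form an estimate by one averaged pass of stochastic gradient descent:
$$\beta_0=0,\qquad \beta_i=\beta_{i-1}+\big(Z_i-\beta_{i-1}^\top\phi(X_i)\big)\phi(X_i),\qquad m_n=\frac1n\sum_{i=0}^{n-1}\beta_i^\top\phi .\tag{2}$$

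Set $q_{n,T}=0$. For $t=T-1,\dots,0$, let $q_{n,t}$ be the estimate (2) computed from
$$\Big(X^{(t)}_{i,t},\ \max\{f_{t+1},q_{n,t+1}\}(X^{(t)}_{i,t+1})\Big),\qquad i=1,\dots,n.$$

For $2s>d$, let $J$ be the least integer with $2^{J(2s-d)}\ge n$. For $2s\le d$, let it be the least integer with $2^{J(2s+d)}\ge nT$. The weights are
$$\gamma_j=c_0\,2^{j(d/2-s)}\cdot\begin{cases}1&\text{if }2s>d\text{ and }2^{j(2s+d)}\le n/T,\\ \sqrt{T/n}&\text{otherwise.}\end{cases}\tag{3}$$
We choose $c_0$ so that $\sum_j\gamma_j\le1/5$ whenever $2\le T\le n$ and $b_{n,T}\le1$. Section 3.4 shows that this is possible. If $b_{n,T}>1$, we simply set all $q_{n,t}=0$.

### 2.3 Lower bounds and rates of convergence

The main result is the following lower bound.

**Theorem 1.** *Let $d\ge2$ and $s>0$. For all $n\ge2$ and $T\ge c_1\log n$,*
$$\mathcal R^{\rm tr}_{n,T}\ \ge\ c_2\min\Big\{1,\frac{T\,n^{-2s/d}}{\log n}\Big\}.$$
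*The bound remains valid if $X_1,\dots,X_T$ are each known to be uniformly distributed, the payoffs are infinitely differentiable, and only $f_1$ and $f_T$ are nonzero.*

The next two theorems show in which sense it is sharp.

**Theorem 2.** *Let $d\ge1$, $s>0$ and $2\le T\le n$. For every model of class $\mathcal H^s(C)$, the estimates of Section 2.2 satisfy*
$$\max_{0\le t\le T}\ \mathbf E\int|q_{n,t}-q_t|^2\,d\mu_t\ \le\ c\,b_{n,T}.$$
*If $s>d/2$ is an integer, the same holds for every model of class $\mathcal W^s(C)$.*

**Theorem 3.** *Let $0<s\le1$, $2s<d$ and $2\le T\le n$. Then*
$$\mathcal R^{\rm tr}_{n,T}\ \le\ c\Big(a_{n,T}+T\Big(\frac{\log n}{n}\Big)^{2s/d}\Big).$$

For the comparison with whole paths we need a benchmark, which follows by standard methods.

**Proposition 1.** *Let $d\ge1$, $s>0$, $n\ge n_0$ and $2\le T\le n$. Then*
$$\mathcal R^{\rm path}_{n,T}\le c_3\,a_{n,T}\qquad\text{and}\qquad\min\{\mathcal R^{\rm path}_{n,T},\mathcal R^{\rm tr}_{n,T}\}\ge c_4\,\frac{a_{n,T}}{\log^2n}.$$

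**Corollary 1.** *Let $d\ge2$, $n\ge n_0$ and $2\le T\le n$.*

*(a) If $2s\ge d$, both minimax risks equal $a_{n,T}$ up to powers of $\log n$, uniformly in $T$.*

*(b) Let $2s<d$ and $T\to\infty$. Then $\mathcal R^{\rm path}_{n,T}\to0$ if $n/T\to\infty$, and $\mathcal R^{\rm tr}_{n,T}\to0$ if $n/T^{d/(2s)}\to\infty$. But $\mathcal R^{\rm tr}_{n,T}$ stays bounded away from zero if $n\le(T/\log T)^{d/(2s)}$.*

*(c) If $s\le1$, then $\mathcal R^{\rm tr}_{n,T}$ equals $\min\{1,a_{n,T}+Tn^{-2s/d}\}$ up to powers of $\log n$, uniformly in $T$.*

The corollary follows by combining the four statements. For (c), note that $Tn^{-2s/d}\le c\,a_{n,T}$ if $T<c_1\log n$ or $2s=d$.

**Remark 1.** Theorem 1 applies to Kohler's algorithm however its parameters are selected, and to any other regression method put in its place. It does not apply to methods that evaluate the transition law or restart the process from chosen states.

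**Remark 2.** Given whole paths, the models in Theorem 1 reduce to the process $(X_0,X_1,X_T)$. By Proposition 1 their price can then be estimated with squared error $cn^{-2s/(2s+d)}$, however large $T$ is. The growth of the lower bound with $T$ is therefore due to the sampling scheme alone.

**Remark 3.** For $1<s<d/2$ we determine the consistency threshold, but not the joint rate in $n$ and $T$. Our estimates use the value of $s$, and the one in Theorem 3 is not computationally efficient. We do not claim that the smoothing spline itself attains the bound of Theorem 2.

### 2.4 Discussion of related results

Regression methods for American options were developed by Tsitsiklis and Van Roy (2001) and Longstaff and Schwartz (2001), among others. Tsitsiklis and Van Roy showed that, with exact $L_2$ projections, squared approximation errors add up over the dates. Lemma 1 below is a counterpart for finite samples and arbitrary marginals.

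The nonparametric bounds of Egloff (2005), Kohler (2006), Egloff, Kohler and Todorovic (2007) and Zanger (2013) treat $T$ as fixed or have constants exponential in $T$. Belomestny (2011a, 2011b) proves optimal rates in $n$ for estimated exercise rules under margin conditions, for fixed $T$. Maximizing an empirical payoff over a class of rules, as we do in Theorem 3 and Proposition 1, is the method studied in the second of these papers.

In reinforcement learning, Wang, Qi and Wong (2024) obtain bounds polynomial in the horizon for evaluating a fixed policy from paths. They assume smoothness above $d/2$, densities bounded above and below, and a function class closed under the transition operator.

The difference between paths and independent transitions has been studied for off-policy problems by Foster et al. (2022), Jia et al. (2024) and Tkachuk, Weisz and Szepesvári (2024). We borrow from the first two the idea of hiding information in a large state space. The aggregated chain of Section 3.5 is also central in Jia et al. Their lower bounds use a mismatch between the sampled distribution and that of the target policy. In Theorem 1 the data come from the process to be priced, and the difficulty is set by smoothness and horizon. To our knowledge, the term $Tn^{-2s/d}$ and the resulting threshold $2s=d$ are new.

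Several tools are taken from elsewhere. The estimate (2) is the averaged least mean squares algorithm analyzed by Bach and Moulines (2013) and Dieuleveut and Bach (2016). The scrambling in Theorem 1 is the usual sharing of a secret sign as a product of random signs. Theorem 3 uses the forward and backward martingales of Lyons and Zheng (1988), and a self-bounding argument for variances of the kind used by Zhang, Ji and Du (2021). The lower bound in Proposition 1 uses the moment matching of Lepski, Nemirovski and Spokoiny (1999).

## 3 Proofs

### 3.1 Regression with measurement errors: the constant one

As in Kohler (2006), we regard the error inherited from the next date as a measurement error in the response. In the following lemma this error enters with the factor one.

**Lemma 1.** *Let $(X,Y,\bar Y)$ and $(X_i,Y_i,\bar Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X\sim\mu$, $0\le Y\le1$ and $\mathbf E\bar Y^2<\infty$. Put $m(x)=\mathbf E\{Y|X=x\}$ and $\sigma^2=\mathbf E|Y-m(X)|^2$. Assume $\sum_j\gamma_j\le1/5$, and let $m_n$ be the estimate (2) with responses $\bar Y_i$. Then, with norms in $L_2(\mu)$, every vector $\beta$ satisfies*
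$$\mathbf E\|m_n-m\|^2\le\mathbf E|\bar Y-Y|^2+4\|m-\beta^\top\phi\|^2+\frac{4|\beta|^2}{n}+5\sum_{j=0}^J\min\Big\{\frac{D_j}{n},\gamma_j\sigma^2\Big\}.$$

**Proof.** Write $\preceq$ for the order of positive semidefinite operators. Define
$$\Sigma=\int\phi\phi^\top d\mu,\quad G_i=\sum_{k=0}^{i-1}(I-\Sigma)^k,\quad Kg=\phi^\top\!\int\phi g\,d\mu,\quad R=\frac1n\sum_{k=0}^{n-1}(I-K)^k .$$
Since $|\phi|^2\le1/5$, both $\Sigma$ and the operator $K$ on $L_2(\mu)$ lie between $0$ and $I$. Consequently $0\preceq R\preceq I$, and for $i\le n$,
$$\sum_{k\ge0}\Sigma(I-\Sigma)^{2k}\preceq I,\qquad \Sigma G_n\preceq I,\qquad G_i\Sigma G_i\preceq G_n\preceq nI,\qquad G_n\preceq2(\Sigma+I/n)^{-1}.\tag{4}$$

*Step 1: a general response.* Run (2) with a square integrable response $Z$. Put $g(x)=\mathbf E\{Z|X=x\}$ and $w=\mathbf E|Z-g(X)|^2$. Let $\zeta_i$ be the increment $\beta_i-\beta_{i-1}$ minus its conditional mean given the first $i-1$ observations. Then
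$$\beta_i=(I-\Sigma)\beta_{i-1}+\int\phi g\,d\mu+\zeta_i,$$
and therefore
$$g-\phi^\top\mathbf E\beta_i=(I-K)^ig,\qquad \eta_i:=\beta_i-\mathbf E\beta_i=\sum_{k=1}^i(I-\Sigma)^{i-k}\zeta_k .$$
In particular, the estimate has mean $(I-R)g$. The mean squared residual in step $i$, given $X_i=x$, is
$$h_i(x)=\mathbf{Var}\{Z|X=x\}+\big((I-K)^{i-1}g\big)(x)^2+\mathbf E(\eta_{i-1}^\top\phi(x))^2 .\tag{5}$$
The $\zeta_i$ are martingale differences with $\mathbf E\zeta_i\zeta_i^\top\preceq\int h_i\phi\phi^\top d\mu$. Put $h=\frac1n\sum_{i=1}^nh_i$. By (4),
$$\frac1n\sum_{i=1}^n\mathbf E\,\eta_{i-1}^\top\Sigma\eta_{i-1}\le\frac1n\sum_{k=1}^n\mathbf E|\zeta_k|^2\le\frac15\int h\,d\mu .$$
Integrating and averaging (5), and using $(I-K)^{2k}\preceq(I-K)^k$, we obtain
$$\int h\,d\mu\le\tfrac54\big(w+\langle g,Rg\rangle\big).\tag{6}$$
The centered estimate is $\frac1n\sum_{k=1}^{n-1}\phi^\top G_{n-k}\zeta_k$. By (4) and (6), its mean squared norm $U(Z)$ satisfies
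$$U(Z)\le\frac1n\int h\,\phi^\top G_n\phi\,d\mu\le\tfrac14\big(w+\langle g,Rg\rangle\big).\tag{7}$$

*Step 2: pure noise.* Take $Z=Y-m(X)$, so that $g=0$ and $w=\sigma^2$. We have $h_1\le1/4$. If $h_1,\dots,h_i\le1$, then $\mathbf E\eta_i\eta_i^\top\preceq I$ by (4), and hence $h_{i+1}\le1/4+1/5$. Thus $h\le1$, and $H=\int h\phi\phi^\top d\mu$ satisfies $H\preceq\Sigma$.

The first inequality of (7) and the last one of (4) now give
$$U(Y-m(X))\le\frac2n\operatorname{tr}\big(H(H+I/n)^{-1}\big)\le\frac2n\sum_k\min\{1,nH_{kk}\}.$$
The last step is Jensen's inequality for the concave function $u/(u+1/n)$, applied to each diagonal entry. By (6), the diagonal entries of level $j$ sum to at most $\frac54\gamma_j\sigma^2$. Hence
$$U(Y-m(X))\le\tfrac52\sum_j\min\{D_j/n,\gamma_j\sigma^2\}.\tag{8}$$

*Step 3: conclusion.* Now take $Z=m(X)+\bar Y-Y$. Then $g=m+e$, where $e(x)=\mathbf E\{\bar Y-Y|X=x\}$, and $\|e\|^2+w=\mathbf E|\bar Y-Y|^2$. The estimate is linear in the responses, so
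$$\mathbf E\|m_n-m\|^2\le\|e-Rg\|^2+2U(Z)+2U(Y-m(X)).$$
Since $R^2\preceq R$,
$$\|e-Rg\|^2\le\|e\|^2-\langle g,Rg\rangle+2\langle m,Rg\rangle\le\|e\|^2-\tfrac12\langle g,Rg\rangle+2\langle m,Rm\rangle .$$
The negative term cancels the corresponding term in the bound (7) for $2U(Z)$. Finally,
$$\langle m,Rm\rangle\le2\|m-\beta^\top\phi\|^2+\tfrac2n\beta^\top\Sigma G_n\beta\le2\|m-\beta^\top\phi\|^2+\tfrac2n|\beta|^2 .$$
Together with (8) this proves the lemma. □

### 3.2 Auxiliary results

**Lemma 2.** *For $g\in\mathcal H^s(C)$ there are vectors $w_j$ with $|w_j|^2\le c\,2^{j(d-2s)}$ such that, for every $J$,*
$$\Big\|g-\sum_{j=0}^Jw_j^\top p_j\Big\|_\infty\le c\,2^{-Js}.$$
*For $g\in\mathcal W^s(C)$ the same holds with $c\,2^{-J(s-d/2)}$ on the right.*

**Proof.** On each dyadic cube $Q$ of level $j$, let $P_Q$ be a best uniform approximation to $g$ of degree at most $p$, with error $e_Q$. In the Hölder case, Taylor's theorem gives $e_Q\le c2^{-js}$. In the Sobolev case, the Bramble–Hilbert lemma (Brenner and Scott (2008), Section 4.3) gives
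$$e_Q^2\le c\,2^{j(d-2s)}\sum_{|\alpha|=s}\int_Q|\partial^\alpha g|^2 .$$
In both cases the sum of $e_Q^2$ over level $j$ is at most $c2^{j(d-2s)}$.

Let $w_0$ represent the polynomial of level zero, which is bounded. For $j\ge1$, let $w_j$ represent $P_Q-P_{Q'}$ on each $Q$, where $Q'$ is the parent of $Q$. By equivalence of norms on polynomials, the coefficients belonging to $Q$ are at most $c(e_Q+e_{Q'})$ in absolute value. The sum over $j$ telescopes. □

By a *rule* we mean the first date $t$ at which a sequence lies in $S_t$, where $S_0,\dots,S_T$ are measurable sets and $S_T$ is the whole cube.

**Lemma 3.** *Let $T\le n$ and $\delta=\sqrt{a_{n,T}}$. There is a family $\mathcal T$ of rules, not depending on the process, with $\log|\mathcal T|\le cn\delta^2$ and the following property. For every model of class $\mathcal H^s(C)$ with the given payoffs, some $\tau\in\mathcal T$ satisfies, along every sequence $(x_t)$,*
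$$v_t(x_t)=q_t(x_t)\quad(t<\tau),\qquad f_\tau(x_\tau)\ge v_\tau(x_\tau)-2\delta .\tag{9}$$

**Proof.** The Hölder ball has a $\delta$-net $\mathcal G$ in the supremum norm with $\log|\mathcal G|\le c\delta^{-d/s}$ (Kolmogorov and Tikhomirov (1959)). Take all rules with $S_t=\{f_t\ge g_t-\delta\}$ for $t<T$, where $g_t\in\mathcal G$. The bound on $|\mathcal T|$ follows from $T\delta^{-d/s}=n\delta^2$. If $\|g_t-q_t\|_\infty\le\delta$ for all $t<T$, then (9) holds. □

### 3.3 Proof of Theorem 1

Let $M$ be the least even integer with $M^d\ge2n$. Put
$$r=\lceil\log_2(2M^{2s+d})\rceil,\qquad B=\min\Big\{\Big\lfloor\frac{T-1}{r+2}\Big\rfloor,\lfloor M^{2s}\rfloor\Big\},\qquad \alpha=\frac1{2\sqrt B},\qquad\rho=\sqrt B\,M^{-s}.$$
We choose $c_1$ so that $T\ge r+3$. Then $B\ge1$, $\rho\le1$ and
$$\rho^2\ge c\min\{1,Tn^{-2s/d}/\log n\}.\tag{10}$$
The proof has four steps.

*Step 1: a partition into bricks.* Write $x=(y,z)$, where $y\in[0,1)$ is taken modulo one and $z\in[0,1)^{d-1}$.

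Choose $g_1\in C^\infty(\mathbb R)$, supported in $[0,1]$, with $\sum_{i\in\mathbb Z}g_1(u-i/2)^2=1$ for all $u$. Such a function is obtained by normalizing a bump that is positive on $(0,1)$. Choose also a nonzero $g_2\in C^\infty(\mathbb R^{d-1})$, supported in $[0,1]^{d-1}$, with $|g_2|\le1$, that is odd under reflection in the center of this cube.

For $i\in\{0,\dots,M-1\}$ and $j=(j_1,\dots,j_{d-1})\in\{0,\dots,M-1\}^{d-1}$, define the brick
$$Q=\{(y,z):\ (My-i-j_1/2)\bmod M\in[0,1),\ \ Mz-j\in[0,1)^{d-1}\}$$
and the function
$$\varphi_Q(y,z)=g_1\big((My-i-j_1/2)\bmod M\big)\,g_2(Mz-j).$$
The $M^d$ bricks have equal volume and partition the cube. By *reflecting* $Q$ we mean keeping $y$ and reflecting $z$ in the center of its range, with boundary points left fixed. This preserves Lebesgue measure and changes the sign of $\varphi_Q$.

Let $\Phi=\sum_Q\varphi_Q$, so that $|\Phi|\le1$. Exactly half of the indices $j$ have even $j_1$. Hence, for every $y$,
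$$\int\Phi(y,z)\,dz=0,\qquad\int\Phi(y,z)^2\,dz=\kappa:=\tfrac12\int g_2^2\in(0,1).\tag{11}$$

*Step 2: the processes.* Let $X_1$ be uniform. The process then runs through $B$ blocks of $r+2$ transitions each, and stays constant afterwards. Block $b$ consists of the following moves.

1. *Write.* Draw a fair sign $\epsilon$ and move $y$ to $y'=y+\epsilon\alpha/(2\pi)$. Draw the new $z$ from the density $1+\epsilon\Phi(y',\cdot)$.
2. *Scramble,* for $k=1,\dots,r$. If the state is in the brick $Q$ and $\chi_{b,k}(Q)=-1$, reflect it. Otherwise leave it unchanged.
3. *Read.* At the state $(y,z)$, draw a sign $\epsilon'$ with mean $\rho\Phi(y,z)$ and move $y$ to $y+\epsilon'\alpha/(2\pi)$. Draw the new $z$ uniformly.

The signs $\chi_{b,k}(Q)\in\{-1,1\}$ are the parameters of this Markov process. For $\theta\in\{-1,1\}$, let $\Theta_\theta$ be the set of parameters with
$$\prod_{k=1}^r\chi_{b,k}(Q)=\theta\quad\text{for all }b\text{ and }Q.\tag{12}$$

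Each move preserves the uniform distribution. For writing, $y'$ is uniform and independent of $\epsilon$, and the two densities average to one. For scrambling, reflections preserve Lebesgue measure. For reading, (11) shows that $\epsilon'$ is independent of $y$.

With a constant $\ell\in(0,1/2]$ to be fixed, take
$$f_1=\ell,\qquad f_T(y,z)=\ell(1+\cos2\pi y),\qquad f_t=0\ \text{ otherwise}.$$
Then $q_t(x)=\mathbf E\{f_T(X_T)|X_t=x\}$ for $1\le t<T$.

*Step 3: continuation values and prices.* Let $\chi\in\Theta_\theta$. Suppose that at the end of block $b$ the conditional expectation of $f_T(X_T)$ is $\ell(1+A\cos2\pi y)$, with $0\le A\le1$. Just before the reading move it is
$$\ell+\ell A\big(\cos\alpha\,\cos2\pi y-\rho\sin\alpha\,\sin(2\pi y)\,\Phi(y,z)\big).\tag{13}$$
Before the $k$-th scrambling move it is (13) with $\Phi$ replaced by
$$\sum_Q\chi_{b,k}(Q)\cdots\chi_{b,r}(Q)\,\varphi_Q .\tag{14}$$
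For $k=1$, this equals $\theta\Phi$. By (11), the conditional mean of $\Phi$ after the writing move, given $y$ and $\epsilon$, is $\epsilon\kappa$. Moreover,
$$\mathbf E\cos(2\pi y+\epsilon\alpha)=\cos\alpha\cos2\pi y,\qquad \mathbf E\,\epsilon\sin(2\pi y+\epsilon\alpha)=\sin\alpha\cos2\pi y .$$
At the start of the block the conditional expectation is therefore $\ell(1+A\lambda_\theta\cos2\pi y)$, where
$$\lambda_\theta=\cos^2\alpha-\theta\kappa\rho\sin^2\alpha\in\Big[1-\frac1{2B},\,1\Big].$$
Backward induction now determines all continuation values.

The derivatives of order $i$ of (14) are $O(M^i)$ for each fixed $i$, so its Hölder norm of order $s$ is at most $cM^s$. Since $\rho\alpha M^s=1/2$, every $q_t$ lies in $\mathcal H^s(c\ell)$; for $q_0$ we take the constant version. We fix $\ell$ so that $c\ell\le C$.

We have $q_1=\ell(1+\lambda_\theta^B\cos2\pi y)$. So the price depends on the parameters only through $\theta$:
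$$V_0^{(\theta)}=\mathbf E\max\{\ell,q_1(X_1)\}=\ell\big(1+\lambda_\theta^B/\pi\big).$$
Using $\lambda_1^{B-1}\ge1/2$ and $\sin^2\alpha\ge\alpha^2/2$, we obtain
$$V_0^{(-1)}-V_0^{(1)}\ \ge\ \frac\ell\pi\,B\lambda_1^{B-1}\cdot2\kappa\rho\sin^2\alpha\ \ge\ \frac{\ell\kappa\rho}{8\pi}.\tag{15}$$

*Step 4: the data.* Draw $\chi$ uniformly from $\Theta_\theta$, and let $\mathbf P_\theta$ be the resulting law of the transitions. Outside the scrambling dates, the law of the data does not depend on $\chi$. At a scrambling date the starting points are independent and uniform. The end points reveal only the signs $\chi_{b,k}(Q)$ of bricks that contain a starting point.

Let $E$ be the event that, for every $b$ and $Q$, at least one of the $r$ scrambling dates of block $b$ has no starting point in $Q$. Because samples of different dates are independent,
$$\mathbf P_\theta(E^c)\le BM^d\,(n/M^d)^r\le M^{2s+d}\,2^{-r}\le\tfrac12 .$$
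Under the constraint (12), any proper subset of the $r$ signs consists of independent fair signs, for either $\theta$. Signs belonging to different pairs $(b,Q)$ are independent. Hence $\mathbf P_1$ and $\mathbf P_{-1}$ coincide on $E$. Every estimate therefore satisfies
$$\frac12\sum_{\theta=\pm1}\mathbf E_\theta|\hat V-V_0^{(\theta)}|^2\ \ge\ \frac{\mathbf P_1(E)}4\,\big|V_0^{(-1)}-V_0^{(1)}\big|^2 .$$
The theorem follows from (10) and (15). □

### 3.4 Proof of Theorem 2

We may assume $b_{n,T}\le1$. Put $u=T/n$.

*Step 1: the total noise.* Let $\sigma_t^2=\mathbf E|v_{t+1}(X_{t+1})-q_t(X_t)|^2$. We omit the arguments $X_t$. Since $0\le q_t\le v_t\le1$ almost surely, $q_T=0$ and $\mathbf Ev_t=\mathbf Eq_{t-1}$,
$$\sum_{t<T}\sigma_t^2=\sum_{t=1}^T\mathbf E(v_t^2-q_t^2)-q_0^2\le2\sum_{t=1}^T\mathbf E(v_t-q_t)-q_0^2=2q_0-q_0^2\le1.\tag{16}$$

*Step 2: the weights.* If $2s>d$, then $\sum_j\gamma_j\le c\,c_0$, because the series is geometric. If $2s\le d$, the choice of $J$ gives
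$$T2^{-2Js}+\sqrt u\sum_{j\le J}2^{j(d/2-s)}\le c\,b_{n,T}.\tag{17}$$
In both cases a small $c_0$ ensures $\sum_j\gamma_j\le1/5$.

*Step 3: summation over the dates.* Apply Lemma 1 at date $t$, conditionally on the samples of later dates, with
$$Y=v_{t+1}(X_{t+1}),\qquad\bar Y=\max\{f_{t+1},q_{n,t+1}\}(X_{t+1}).$$
Then $m=q_t$ and $|\bar Y-Y|\le|q_{n,t+1}-q_{t+1}|(X_{t+1})$. Take $\beta=(w_j/\sqrt{\gamma_j})_j$ from Lemma 2, and let $e_J$ be the error bound of that lemma. Summing over the dates and using (16), we get
$$\max_t\mathbf E\int|q_{n,t}-q_t|^2d\mu_t\le c\,Te_J^2+c\sum_{j=0}^J\Big(\frac{u\,2^{j(d-2s)}}{\gamma_j}+\min\{u2^{jd},\gamma_j\}\Big).$$

For $2s\le d$ the assertion follows from (3) and (17).

For $2s>d$ we have $Te_J^2\le cu\le c\,a_{n,T}$ in both smoothness classes. The levels with $2^j\le u^{-1/(2s+d)}$ contribute at most $cu\sum_j2^{jd}\le c\,a_{n,T}$. The remaining levels contribute at most
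$$c\sqrt u\sum_{j:\,2^j>u^{-1/(2s+d)}}2^{j(d/2-s)}\le c\,a_{n,T}.\qquad\square$$

### 3.5 Proof of Theorem 3

We join transitions of successive dates into artificial paths and maximize over the rules of Lemma 3. We may assume that $n$ is large. Put $n_1=\lfloor n/2\rfloor$ and $N=\lceil200\log n\rceil$, and take two disjoint subsamples of size $n_1$ at each date.

*Step 1: partitions.* In this proof, let $J$ be the largest integer with $2^{Jd}\le n_1/N$. Fix $t<T$. Call a dyadic cube of level at most $J$ *heavy* if it contains at least $N$ starting points of the first subsample. A *leaf* is a heavy cube with no heavy child. Choose one leaf inside each heavy cube.

Assign each point $x$ to the leaf chosen for the smallest heavy cube $Q(x)$ that contains $x$. The points assigned to one leaf form a *cell*, which contains that leaf. Let $n_A$ be the number of starting points of the second subsample in the cell $A$.

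There are at most $n$ cubes per date. By Chernoff's bounds, the following hold at all dates, outside an event of probability at most $c/n$:

* every heavy cube, and hence every cell, has $\mu_t$-measure at least $N/(2n_1)$;
* every other cube of level at most $J$ has measure at most $2N/n_1$;
* $n_A\ge n_1\mu_t(A)/2$ for every cell $A$.

From now on we condition on the first subsamples and on the cells containing the starting points of the second subsamples. We assume the three properties.

Let $e_t$ be $q_t$ minus its $\mu_t$-average on each cell. If $Q(x)$ has level $j$, then $q_t(x)$ differs by at most $c2^{-js}$ from the values of $q_t$ on the assigned leaf, since $s\le1$. For $j<J$, such points lie in cubes of level $j+1$ that are not heavy, so their total measure is at most $c2^{(j-J)d}$. As $2s<d$,
$$\Delta^2:=\sum_{t<T}\int e_t^2\,d\mu_t\le cT\sum_{j\le J}2^{(j-J)d}\,2^{-2js}\le cT\Big(\frac{\log n}n\Big)^{2s/d}.\tag{18}$$

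Let $\bar P_t(A,\cdot)$ be the law of $X_{t+1}$ given $X_t\in A$. Let $\hat P_t(A,\cdot)$ be the empirical law of the end points of the $n_A$ transitions starting in $A$. Under our conditioning all these end points are independent, with laws $\bar P_t(A,\cdot)$.

Let $\bar X$ and $\hat X$ be the chains that start at $0$ and move from any point of $A$ according to $\bar P_t(A,\cdot)$ and $\hat P_t(A,\cdot)$, respectively. Write $\bar V(\tau)$ and $\hat V(\tau)$ for the expected payoffs of a rule $\tau$ under these chains. Our estimate is
$$\hat V=\max_{\tau\in\mathcal T}\hat V(\tau),$$
with $\hat V=0$ if some $n_A$ vanishes.

*Step 2: the effect of joining.* Generate $\bar X$ as follows. Given $\bar X_t\in A$, draw $X_t'$ from $\mu_t(\cdot\,|A)$, and then draw $\bar X_{t+1}$ from the true transition law at $X'_t$. By induction, $\bar X_t$ and $X_t'$ both have law $\mu_t$. Given their common cell, they are independent and identically distributed.

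For every rule $\tau$ applied to $\bar X$, telescoping and (1) give
$$\mathbf Ev_\tau(\bar X_\tau)=V_0-\mathbf E\sum_{t<\tau}(v_t-q_t)(\bar X_t)+\mathbf E\sum_{t<\tau}\big(e_t(X'_t)-e_t(\bar X_t)\big).\tag{19}$$
The variables $e_t(X_t')$ are martingale differences in forward time. The variables $e_t(\bar X_t)$ are martingale differences in backward time: given $X'_t,\bar X_{t+1},X'_{t+1},\dots$, the law of $\bar X_t$ is $\mu_t$ conditioned on the cell of $X_t'$.

By Doob's inequality, the expected maximal absolute partial sum is at most $2\Delta$ for the first sequence. For the second it is at most $3\Delta$, since an initial sum is the total minus a final sum. So the last term of (19) is at most $5\Delta$ in absolute value. With (9) we conclude that
$$V_0-2\delta-5\Delta\le\max_{\tau\in\mathcal T}\bar V(\tau)\le V_0+5\Delta .\tag{20}$$

*Step 3: an exponential inequality.* Consider a fixed rule $\tau\le t_0$ and any fixed rewards in $[0,1]$. Let $u_t(x)$ be the expected reward when $\bar X$ starts from $x$ at date $t$. Let $\nu_t(A)$ be the probability under $\hat X$ of $\{\hat X_t\in A,\ \tau>t\}$. It depends only on $\hat P_0,\dots,\hat P_{t-1}$. For a function $F$ on $[0,1]$ with Lipschitz constant at most one, put
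$$M(F)=\sum_{t<t_0}\sum_A\nu_t(A)\int F(u_{t+1})\,d(\hat P_t-\bar P_t)(A,\cdot),$$
$$W=\sum_{t<t_0}\sum_A\nu_t(A)\,\mathbf{Var}_{\bar P_t(A,\cdot)}(u_{t+1}).$$

Let $E_t$ be the event that $\hat X_k$ gives mass at most $2\mu_k(A)$ to every cell $A$, for all $k<t$. Put $\omega=4/n_1$. We claim that for $0<\lambda\le1$ and $x>0$,
$$\mathbf P\big(\{M(F)>\lambda W+\omega x/\lambda\}\cap E_{t_0}\big)\le e^{-x}.\tag{21}$$

To see this, replace $\nu_t(A)$ by $\min\{\nu_t(A),2\mu_t(A)\}$, which changes nothing on $E_{t_0}$. Each end point then has weight $\nu_t(A)/n_A\le\omega$. So $M(F)$ is a sum of martingale differences bounded by $\omega$, whose conditional variances sum to at most $\omega W$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get
$$\mathbf E\exp\big(\lambda M(F)/\omega-\lambda^2W/\omega\big)\le1 .$$
Markov's inequality gives (21).

*Step 4: the marginals of $\hat X$.* Take $\tau=t_0=t$ and the reward $I_A$, for a cell $A$ of date $t$. By telescoping, $M(\mathrm{id})$ is the mass that $\hat X_t$ gives to $A$, minus $\mu_t(A)$. On $E_t$, orthogonality of the increments of the martingale $u_k(\bar X_k)$ gives
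$$W\le2\,\mathbf{Var}\,I_A(\bar X_t)\le2\mu_t(A).$$
Apply (21) with $\lambda=1/4$ and $x=\mu_t(A)/(8\omega)\ge N/64$. The probability that $E_t$ holds and the mass of $A$ exceeds $2\mu_t(A)$ is at most $e^{-N/64}$. Summing over cells and dates, we find $\mathbf P(E_T^c)\le n^2e^{-N/64}\le1/n$.

*Step 5: the values of the rules.* Take $\tau\in\mathcal T$, $t_0=T$ and the rewards $f_t$. Telescoping $u_t$ and $u_t^2$ along $\hat X$ up to time $\tau$ gives
$$\hat V(\tau)-\bar V(\tau)=M(\mathrm{id}),\qquad W\le1+2M(F_0),\quad\text{where }F_0(y)=-y^2/2 .$$

Put $x=\log|\mathcal T|+\log n$, so that $\omega x\le c\,a_{n,T}$. We may assume $\omega x\le1$, since otherwise the theorem is trivial. Apply (21) to $F_0$ with $\lambda=1/4$, and to $\pm\mathrm{id}$ with $\lambda=\sqrt{\omega x}$. Outside an event of probability at most $4/n$, every $\tau\in\mathcal T$ satisfies $W\le2+16\omega x\le18$, and hence
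$$|\hat V(\tau)-\bar V(\tau)|\le19\sqrt{\omega x}.$$
On the exceptional events the error is at most one. The theorem now follows from (18) and (20). □

### 3.6 Proof of Proposition 1

*Step 1: the upper bound.* For the rule in (9), $v_t(X_t)$ is a martingale up to time $\tau$. Hence
$$V_0-2\delta\le\max_{\tau\in\mathcal T}\mathbf Ef_\tau(X_\tau)\le V_0 .$$
Replace each expectation by its average over the $n$ paths. By Hoeffding's inequality, the mean squared maximal deviation is at most $c(1+\log|\mathcal T|)/n\le c\,a_{n,T}$.

*Step 2: models for the lower bound.* Put
$$M=\lceil(n/T)^{1/(2s+d)}\rceil,\qquad h=M^{-s},\qquad D=(T-1)M^d .$$
Then $\frac12n^{d/(2s+d)}\le D\le2^dn$ and $2nh^2/D\le4$. Take a grid of $M^d$ points with spacing $1/(2M)$ in $[1/2,1)^d$, and three fixed distinct points $x_+,x_-,x_*$ in $(0,1/4)^d$.

The process waits at $0$ until a date $S$ that is uniform on $\{1,\dots,T-1\}$. At date $S$ it is at an independent uniform grid point $Z$. It then moves to $x_\pm$ with probabilities $(1\pm h\xi_{S,Z})/2$, and afterwards to $x_*$, where it stays. The $D$ parameters $\xi_{t,z}$ lie in $[-1,1]$.

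The payoff is $2\ell$ at $x_+$, $\ell$ on the grid, and zero elsewhere. Then $q_t(z)=\ell(1+h\xi_{t,z})$ on the grid. Interpolation by disjoint smooth bumps shows that the model is of class $\mathcal H^s(C)$ for a small constant $\ell$. Its price is
$$V_0=\ell+\frac{\ell h}D\sum_{t,z}\max\{\xi_{t,z},0\}.$$

For every even $L\ge2$ there are two symmetric probability measures on $[-1,1]$ whose moments agree up to order $L$ and whose first absolute moments differ by at least $c/L$ (Cai and Low (2011), Lemma 1, with Bernstein's theorem on polynomial approximation of $|x|$). Take $L=2\lceil\log_2n\rceil$, and draw the $\xi_{t,z}$ independently from one of the two measures. The two prior means of $V_0$ differ by at least $ch/L$. The prior standard deviations are at most $h/\sqrt D=o(h/L)$.

*Step 3: the data.* Reveal $(S,Z)$ for every path from which data are taken. The law of these pairs does not depend on $\xi$. The remaining information consists of $N_{t,z}$ tosses of the coin with parameter $\xi_{t,z}$, for each $(t,z)$.

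For paths, $N_{t,z}$ is binomial with parameters $n$ and $1/D$. For transitions, only the samples of dates $t$ and $t+1$ involve this coin, so $N_{t,z}$ is binomial with at most $2n$ trials. In both cases $\mathbf E\binom{N_{t,z}}k\le(2n/D)^k/k!$.

Relative to fair signs, $N$ tosses $y_1,\dots,y_N$ have the density
$$\prod_i(1+h\xi y_i)=\sum_{I\subset\{1,\dots,N\}}(h\xi)^{|I|}\prod_{i\in I}y_i .$$
By orthogonality, the two mixtures for one coin are at total variation distance at most $\big(\sum_{k>L}\binom Nkh^{2k}\big)^{1/2}$. Summing over the coins and taking expectations, the distance between the two laws of the data is at most
$$D\Big(\sum_{k>L}4^k/k!\Big)^{1/2}\le De^82^{-L}.$$
This tends to zero as $n\to\infty$, uniformly in $T$.

If an estimate had risk below a sufficiently small multiple of $(h/L)^2$, then by Chebyshev's inequality it would distinguish the two laws with both error probabilities below $1/4$. This is impossible for $n\ge n_0$. Since $h^2\ge c\,a_{n,T}$, the proposition follows. □
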